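\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\sO}{\mathcal{O}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EMC}{\mathbb{E}_{\mathrm{MC}}}
\newcommand{\TBE}{\hat{\mathcal{T}}_{\mathrm{BE}}}
\newcommand{\TAC}{\hat{\mathcal{T}}_{\mathrm{AC},k}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\es}{\epsilon_{\mathrm{stat}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{The Excess-Error Recursion: A Short Proof of the Error Bounds for Intra-Option Fitted Q-Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

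\begin{document}
\maketitle

\begin{abstract}
Off-policy evaluation asks how well a policy would perform, given only data logged under other policies. For hierarchical policies, Deng and Hanna proposed Intra-Option Fitted Q-Evaluation (IO-FQE) and proved an error bound for each of its two variants. Each proof expands the error in powers of a transition kernel and estimates three contributions separately. The known contraction argument in the occupancy norm is shorter, but it yields a slower rate and a larger bias term. In this paper, we track only the part of the error that exceeds a deterministic threshold. This excess starts at zero and obeys one scalar recursion, from which both bounds follow in a few lines. The proof is self-contained and loses no constants. It also removes a factor $1/(1-\epsilon_p)$ from the first bound and strengthens the second from mean to root mean square.
\end{abstract}

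\section{Introduction}

Off-policy evaluation predicts the return of a policy from experience that the policy did not generate. Fitted Q-evaluation (FQE)~\citep{le2019} does so by repeated regression onto Bellman targets. \citet{deng2026} extend FQE to policies built from options~\citep{sutton1999} by treating the active option as part of the state. Their method, IO-FQE, has two variants: IO-FQE-BE reweights the regression using an estimated behavior density, and IO-FQE-AC averages over sampled actions. Their main theoretical result is a pair of error bounds, one per variant (their Theorems~C.8 and~C.10).

To our knowledge, the original proof is the only one that gives these bounds as stated. The difficulty is that the errors are controlled in different norms. The initial error and the weight bias are bounded uniformly and decay at rate $\gamma$, whereas the regression error is bounded in $L_2$ and decays at rate $\sqrt\gamma$. \citet{deng2026} preserve both rates by unrolling the iteration and following each error source to the final step. A one-step contraction argument~\citep{hallak2015,vdl2025} avoids unrolling, but applies the slower rate to every source.

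In this paper, we preserve both rates with a one-step argument. The idea is to subtract a constant threshold from the absolute error and keep the positive part. Markov kernels preserve constants, so a suitable threshold absorbs the initial error and the weight bias entirely. Only the $L_2$ error remains to be propagated.

The argument has three parts. First, we prove one propagation bound that serves both variants (Proposition~\ref{prop:main}). Second, we read the bias of IO-FQE-BE directly from the normal equation of its regression, with no ratio to expand (Theorem~\ref{thm:be}). Third, we obtain the bound for IO-FQE-AC from the variance of a sample mean (Theorem~\ref{thm:ac}). The only tools are Jensen's inequality and the triangle inequality; no result of \citet{deng2026} is used.

\section{Problem Formulation}

In this section, we fix notation for the setting of \citet{deng2026}.

\subsection{The MDP and the Hierarchical Policy}

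Let $(\sS,\sA,P,R,\gamma,\rho_0)$ be an MDP with $\gamma\in[0,1)$ and $|R|\le\Rm$, and write $\Vm\triangleq\Rm/(1-\gamma)$. The data distribution draws $s\sim d_\sD$, $a\sim p_\sD(\cdot\mid s)$, and $s'\sim P(\cdot\mid s,a)$. Each option $o$ in a finite set $\sO$ has a policy $\pi_o$ and a termination probability $\beta_o$. The hierarchical policy $\Pi$ starts from $s_0\sim\rho_0$ and $o_0\sim\mu(\cdot\mid s_0)$ and plays $a_t\sim\pi_{o_t}(\cdot\mid s_t)$. On reaching $s_{t+1}$, it redraws the option from $\mu(\cdot\mid s_{t+1})$ with probability $\beta_{o_t}(s_{t+1})$ and otherwise keeps it. For a function $Q$ on $\sS\times\sO$, the average over the next option is
\[
U_Q(s',o)\triangleq(1-\beta_o(s'))\,Q(s',o)+\beta_o(s')\sum_{o'}\mu(o'\mid s')\,Q(s',o').
\]

\subsection{The Augmented Chain and the Iterates}

Let $x_t=(s_t,o_t)$ for IO-FQE-BE and $x_t=(s_t,o_t,a_t)$ for IO-FQE-AC. In either case $(x_t)$ is a Markov chain under $\Pi$. Let $P^\Pi$ be its kernel, let $\bar r(x)$ be the expected reward at $x$, and let $\T Q\triangleq\bar r+\gamma P^\Pi Q$. The expected discounted return $Q^\Pi$ satisfies $Q^\Pi=\T Q^\Pi$ and $|Q^\Pi|\le\Vm$. The discounted occupancy is the probability measure $d^\Pi\triangleq(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(x_t)$. Deleting the term $t=0$ leaves $\gamma\,d^\Pi P^\Pi$, so
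\begin{equation}\label{eq:occ}
\gamma\,d^\Pi P^\Pi\le d^\Pi.
\end{equation}

Each variant produces measurable iterates $Q_0,\dots,Q_K$. The dataset is held fixed, so the only randomness is the action sampling of IO-FQE-AC, with expectation $\EMC$. We use the norm
\[
\|f\|\triangleq\big(\EMC\|f\|_{2,d^\Pi}^2\big)^{1/2},
\]
which equals $\|f\|_{2,d^\Pi}$ when $f$ is deterministic. As in the original analysis, the data norms $\|\cdot\|_{2,d_\sD}$ and $\|\cdot\|_{2,d_\sD p_\sD}$ use counting measure on $\sO$.

\begin{assumption}[Bounded iterates]\label{ass:bdd}
$|Q_k|\le\Vm$ for all $k$.
\end{assumption}

\citet{deng2026} use this condition in both proofs without listing it in the theorem statements. Appendix~\ref{app:bdd} shows that we lose nothing by making it explicit: their first bound is false without it, and their second needs it only for $Q_0$.

\section{The Excess-Error Recursion}

Section~\ref{sec:prop} bounds the final error when each update departs from $\T$ by a uniformly small term plus a term that is small in norm. Sections~\ref{sec:be} and~\ref{sec:ac} identify these two terms for each variant.

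\subsection{Error Propagation}\label{sec:prop}

\begin{proposition}[Propagation of mixed errors]\label{prop:main}
Under Assumption~\ref{ass:bdd}, let $\delta,\varepsilon\ge0$. Suppose that for $1\le k\le K$ there are functions $e_k\ge0$ with $\|e_k\|\le\varepsilon$ and $|Q_k-\T Q_{k-1}|\le\delta+e_k$, $d^\Pi$-almost everywhere. Then
\[
\|Q_K-Q^\Pi\|\le2\gamma^K\Vm+\frac{\delta}{1-\gamma}+\frac{\varepsilon}{1-\sqrt\gamma}.
\]
\end{proposition}

\begin{proof}
Define the threshold and the excess error by
\[
b_k\triangleq2\gamma^k\Vm+\frac{\delta}{1-\gamma},
\qquad
u_k\triangleq\max\{|Q_k-Q^\Pi|-b_k,\,0\}.
\]
Then $u_0=0$, $b_k=\gamma b_{k-1}+\delta$, and $|Q_k-Q^\Pi|\le b_k+u_k$ everywhere. Since $Q^\Pi=\T Q^\Pi$ and $P^\Pi$ preserves constants, $d^\Pi$-almost everywhere
\begin{equation}\label{eq:step}
|Q_k-Q^\Pi|\le\gamma P^\Pi|Q_{k-1}-Q^\Pi|+\delta+e_k\le b_k+\gamma P^\Pi u_{k-1}+e_k,
\end{equation}
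and hence $u_k\le\gamma P^\Pi u_{k-1}+e_k$. For any $u\ge0$, Jensen's inequality and Eq.~\eqref{eq:occ} give
\begin{equation}\label{eq:contr}
\|\gamma P^\Pi u\|^2\le\gamma^2\,\EMC\,\E_{d^\Pi}\big[P^\Pi(u^2)\big]\le\gamma\|u\|^2.
\end{equation}
Therefore $\|u_k\|\le\sqrt\gamma\,\|u_{k-1}\|+\varepsilon$, and $\|u_k\|\le\varepsilon/(1-\sqrt\gamma)$ by induction. The claim follows from $\|Q_K-Q^\Pi\|\le b_K+\|u_K\|$.
\end{proof}

\subsection{The Bound for IO-FQE-BE}\label{sec:be}

IO-FQE-BE replaces the weights $w_o=\pi_o/p_\sD$ by $\hat w_o=\pi_o/\hat p_\sD$, where $\hat p_\sD$ is an estimated behavior density.

\begin{assumption}[Conditions for IO-FQE-BE]\label{ass:be}
For every $o$ and every $s$ in the support of $d_\sD$, we have $\pi_o(\cdot\mid s)\ll p_\sD(\cdot\mid s)$, $w_o\le C$, and $|w_o-\hat w_o|\le\epsilon_p<1$.
\end{assumption}

Write $\E_s$ for the expectation over $(a,s')$ given $s$ under the data distribution, and let $y_o\triangleq R(s,a)+\gamma U_Q(s',o)$. The backup $(\TBE Q)(s,o)$ is the number $q$ that minimizes $\E_s[\hat w_o(y_o-q)^2]$, namely the $\hat w_o$-weighted mean of $y_o$. It is well defined because $\E_s[\hat w_o]\ge1-\epsilon_p>0$. Let $C_{\mathrm{state}}\triangleq\sup_{s,o}d^\Pi(s,o)/d_\sD(s)$. We take this coefficient to be finite, as the bound is otherwise vacuous.

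\begin{theorem}[IO-FQE-BE]\label{thm:be}
Under Assumptions~\ref{ass:bdd} and~\ref{ass:be}, suppose that $\|Q_k-\TBE Q_{k-1}\|_{2,d_\sD}\le\sqrt{C\es}$ for $1\le k\le K$. Then
\begin{equation}\label{eq:be}
\|Q_K-Q^\Pi\|_{2,d^\Pi}\le\frac{2\gamma^K\Rm}{1-\gamma}+\frac{\sqrt{C_{\mathrm{state}}\,C\,\es}}{1-\sqrt\gamma}+\frac{2\epsilon_p\Rm}{(1-\gamma)^2}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $Q=Q_{k-1}$, an option $o$, and $s$ in the support of $d_\sD$, and let $q=(\TBE Q)(s,o)$. We have $|y_o|\le\Rm+\gamma\Vm=\Vm$, so the weighted mean satisfies $|q|\le\Vm$. Changing measure from $\pi_o$ to $p_\sD$ and subtracting the normal equation $\E_s[\hat w_o(y_o-q)]=0$ gives
\begin{equation}\label{eq:normal}
|(\T Q)(s,o)-q|=\big|\E_s[w_o(y_o-q)]\big|=\big|\E_s[(w_o-\hat w_o)(y_o-q)]\big|\le2\epsilon_p\Vm.
\end{equation}
Since $d^\Pi\le C_{\mathrm{state}}\,d_\sD$, this holds $d^\Pi$-almost everywhere, and $e_k\triangleq|Q_k-\TBE Q_{k-1}|$ satisfies $\|e_k\|\le\sqrt{C_{\mathrm{state}}\,C\,\es}$. Apply Proposition~\ref{prop:main} with $\delta=2\epsilon_p\Vm$.
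\end{proof}

Theorem~C.8 of \citet{deng2026} is Eq.~\eqref{eq:be} with the last term enlarged by the factor $1/(1-\epsilon_p)$.

\subsection{The Bound for IO-FQE-AC}\label{sec:ac}

At iteration $k$, IO-FQE-AC draws $M$ independent actions $a'_1,\dots,a'_M\sim\pi_{o'}(\cdot\mid s')$ for each $(s',o')$. The draws are independent of $Q_0,\dots,Q_{k-1}$ and jointly measurable in $s'$ and the sampling randomness. Their dependence across different pairs $(s',o')$ is arbitrary. The backup is
\[
(\TAC Q)(s,o,a)\triangleq R(s,a)+\gamma\,\E_{s'\sim P(\cdot\mid s,a)}\big[U_{\hat Q}(s',o)\big],
\qquad
\hat Q(s',o')\triangleq\frac1M\sum_{m=1}^MQ(s',o',a'_m).
\]
Let $C_{\mathrm{IO}}\triangleq\sup_{s,o,a}d^\Pi(s,o,a)/\big(d_\sD(s)\,p_\sD(a\mid s)\big)$, again taken to be finite.

\begin{theorem}[IO-FQE-AC]\label{thm:ac}
Under Assumption~\ref{ass:bdd}, suppose that $\|Q_k-\TAC Q_{k-1}\|_{2,d_\sD p_\sD}\le\sqrt{\es}$ for $1\le k\le K$. Then
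\begin{equation}\label{eq:ac}
\big(\EMC\|Q_K-Q^\Pi\|_{2,d^\Pi}^2\big)^{1/2}\le\frac{2\gamma^K\Rm}{1-\gamma}+\frac{\sqrt{C_{\mathrm{IO}}\,\es}}{1-\sqrt\gamma}+\frac{1}{1-\sqrt\gamma}\,\frac{\gamma\Rm}{(1-\gamma)\sqrt M}.
\end{equation}
\end{theorem}

\begin{proof}
Condition on $Q=Q_{k-1}$. Each sample mean $\hat Q(s',o')$ deviates from its expectation by at most $\Vm^2/M$ in mean square. At every $x$, the difference $(\TAC Q-\T Q)(x)$ is $\gamma$ times the average of these deviations under the law of $(s',o')$ given $x$. Jensen's inequality therefore gives
\begin{equation}\label{eq:mc}
\|\TAC Q-\T Q\|\le\gamma\Vm/\sqrt M.
\end{equation}
Since $d^\Pi\le C_{\mathrm{IO}}\,d_\sD p_\sD$, we also have $\|Q_k-\TAC Q_{k-1}\|\le\sqrt{C_{\mathrm{IO}}\,\es}$. Apply Proposition~\ref{prop:main} with $\delta=0$, $e_k=|Q_k-\T Q_{k-1}|$, and $\varepsilon=\sqrt{C_{\mathrm{IO}}\,\es}+\gamma\Vm/\sqrt M$.
\end{proof}

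Theorem~C.10 of \citet{deng2026} has the same right-hand side as Eq.~\eqref{eq:ac}. Its left-hand side is the mean $\EMC\|Q_K-Q^\Pi\|_{2,d^\Pi}$, which is at most the root mean square. The order-of-magnitude forms of both original theorems follow from $1/(1-\sqrt\gamma)\le2/(1-\gamma)$. The original statements also assume realizability and Bellman completeness, which are not needed once the regression accuracy $\es$ is given.

\begin{remark}[The remaining statements]
The other formal results of \citet{deng2026} require no error propagation. Their option commitment gap (Proposition~2.3 and Corollary~2.4) is the reverse triangle inequality. For Bellman consistency (Propositions~C.2 and~C.5), the exact regression returns $\T Q$: by Eq.~\eqref{eq:normal} with $\hat w_o=w_o$ for IO-FQE-BE, and because least squares returns the conditional mean for IO-FQE-AC. The operator $\T$ is a sup-norm $\gamma$-contraction because $P^\Pi$ is a Markov kernel.
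\end{remark}

\paragraph{Comparison of the proofs.}
Table~\ref{tab:compare} lists the steps of the original proof that are replaced. Both arguments use Eq.~\eqref{eq:occ}, the change of measure to the data distribution, and the variance of a sample mean.

\begin{table}[h]
\centering
\footnotesize
\caption{Steps of the original proof and their counterparts here.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Step & \citet{deng2026} & This paper\\
\midrule
Propagation & $K$-step expansion, once per variant & one scalar recursion for both\\
Error sources & three, each propagated separately & only $e_k$ is propagated\\
Kernel estimates & $L_2$ and sup-norm, for every $(P^\Pi)^m$ & Eq.~\eqref{eq:contr}, for $P^\Pi$ alone\\
Weight bias & ratio expansion and denominator estimate & Eq.~\eqref{eq:normal}\\
Sampling error & its own moment bounds and series & included in $\varepsilon$\\
\bottomrule
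\end{tabular}
\end{table}

\section{Related Work}

The proof draws on error propagation for fitted value iteration, contraction in occupancy norms, and two devices from outside reinforcement learning.

The bounds and the algorithms are due to \citet{deng2026}, whose proof is the closest prior work. It follows the unrolling method of \citet{munos2005} and \citet{farahmand2010}. One-step recursions are also established in this literature: \citet{chen2019} use one for fitted Q-iteration, assuming coverage of all admissible distributions.

The contraction in Eq.~\eqref{eq:contr} and its proof are known. \citet{hallak2015} prove it for emphatic weightings, and \citet{vdl2025,vdl2026} use it to analyze occupancy-weighted FQE. Applying it directly to $Q_k-Q^\Pi$ in Proposition~\ref{prop:main} gives $2\gamma^{K/2}\Vm+(\delta+\varepsilon)/(1-\sqrt\gamma)$, which implies neither original theorem. An additional comparison with the exact iterates $\T^kQ_0$ restores the rate $\gamma^K$ and suffices when $\delta=0$, but leaves the coefficient of $\delta$ too large by a factor $1+\sqrt\gamma$. Applying the contraction to $u_k$ avoids both losses without a second recursion. We have not found this use of it in earlier analyses of FQE.

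Estimating the part of a function above a level is the truncation method of \citet{stampacchia1965} for elliptic equations. Centering a self-normalized average at its own value, as in Eq.~\eqref{eq:normal}, is familiar from the analysis of importance sampling~\citep[e.g.,][]{agapiou2017}. A related product of weight error and regression residual appears in \citet{vdl2025}.

\section{Conclusion}

This paper derives both IO-FQE error bounds from the recursion $\|u_k\|\le\sqrt\gamma\,\|u_{k-1}\|+\varepsilon$ for the error in excess of a deterministic threshold. The option structure enters the recursion only through the Markov property of the augmented chain, so Proposition~\ref{prop:main} also covers flat FQE and options with time-dependent termination.

The results share two limitations with the original theorems. They take the regression accuracy $\es$ as a premise, and they do not cover the normalization of weights across options used in the original experiments. Deriving $\es$ for specific function classes and bounding the bias of that normalization are natural directions for future work.

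\begin{thebibliography}{99}

\bibitem[Agapiou et~al.(2017)]{agapiou2017}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart.
Importance sampling: Intrinsic dimension and computational cost.
\emph{Statistical Science}, 32(3), 2017. arXiv:1511.06196.

\bibitem[Chen and Jiang(2019)]{chen2019}
J.~Chen and N.~Jiang.
Information-theoretic considerations in batch reinforcement learning.
In \emph{ICML}, 2019. arXiv:1905.00360.

\bibitem[Deng and Hanna(2026)]{deng2026}
Y.~Deng and J.~P. Hanna.
Intra-option fitted Q-evaluation: Evaluating hierarchical policies from non-hierarchical data.
In \emph{NeurIPS}, 2026. arXiv:2611.10543.

\bibitem[Farahmand et~al.(2010)]{farahmand2010}
A.-m. Farahmand, R.~Munos, and C.~Szepesv\'ari.
Error propagation for approximate policy and value iteration.
In \emph{NeurIPS}, 2010.

\bibitem[Hallak et~al.(2015)]{hallak2015}
A.~Hallak, A.~Tamar, and S.~Mannor.
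Emphatic TD Bellman operator is a contraction.
arXiv:1508.03411, 2015.

\bibitem[Le et~al.(2019)]{le2019}
H.~M. Le, C.~Voloshin, and Y.~Yue.
Batch policy learning under constraints.
In \emph{ICML}, 2019. arXiv:1903.08738.

\bibitem[Munos(2005)]{munos2005}
R.~Munos.
Error bounds for approximate value iteration.
In \emph{AAAI}, 2005.

\bibitem[Stampacchia(1965)]{stampacchia1965}
G.~Stampacchia.
Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus.
\emph{Annales de l'Institut Fourier}, 15(1), 1965.

\bibitem[Sutton et~al.(1999)]{sutton1999}
R.~S. Sutton, D.~Precup, and S.~Singh.
Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning.
\emph{Artificial Intelligence}, 112(1--2), 1999.

\bibitem[van~der Laan and Kallus(2025)]{vdl2025}
L.~van~der Laan and N.~Kallus.
Fitted Q-evaluation without Bellman completeness via occupancy weighting.
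arXiv:2512.23805, 2025.

\bibitem[van~der Laan and Kallus(2026)]{vdl2026}
L.~van~der Laan and N.~Kallus.
Fitted occupancy-ratio evaluation without Bellman completeness.
arXiv:2607.05375, 2026.

\end{thebibliography}

\appendix

\section{The Role of Bounded Iterates}\label{app:bdd}

This appendix determines where Assumption~\ref{ass:bdd} is needed; the proofs above do not depend on it. Both counterexamples take $\gamma>0$, $R=0$, and $\Rm=0$, so $Q^\Pi=0$ and our right-hand sides coincide with the original ones. The class of all functions supplies realizability and Bellman completeness.

\paragraph{Both theorems need a bound on $Q_0$.}
The constant iterates $Q_k=\gamma^k$ have zero regression error under either backup. With $\es=0$, both right-hand sides vanish, but the error is $\gamma^K>0$.

\paragraph{IO-FQE-BE also needs a bound on later iterates.}
Let $\sS=\sA=\{0,1\}$ and $s'=a$; for continuous spaces, replace each point by an interval. Take one option with $\pi_o(1\mid s)=\eta\in(0,1/2)$. Let $\rho_0=d_\sD=\mathrm{Bernoulli}(\eta)$, so that $d^\Pi=d_\sD$ and $C_{\mathrm{state}}=1$. Let $p_\sD$ be uniform and $\hat p_\sD=\pi_o$. Then $\hat w_o=1$, and Assumption~\ref{ass:be} holds with $C=2$ and $\epsilon_p=1-2\eta$. The iterates
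\[
Q_0=0,\qquad Q_1=\eta^{-1/2}\,\mathbf 1[s=1],\qquad Q_2=\TBE Q_1=\frac{\gamma}{2\sqrt\eta}
\]
satisfy the regression premise with $\es=1/2$. The right-hand side of Eq.~\eqref{eq:be} equals $1/(1-\sqrt\gamma)$, whereas the error of $Q_2$ diverges as $\eta\to0$.

\paragraph{IO-FQE-AC needs only $|Q_0|\le\Vm$.}
Write $\TAC Q=\bar r+\gamma\hat P_kQ$. The random Markov kernel $\hat P_k$ has mean $P^\Pi$ and is independent of $Q_{k-1}$. Set
\[
e_k\triangleq|Q_k-\TAC Q_{k-1}|+|\TAC Q^\Pi-Q^\Pi|.
\]
Eq.~\eqref{eq:mc} holds for $Q=Q^\Pi$ because $|Q^\Pi|\le\Vm$, so $\|e_k\|\le\varepsilon$ with the same $\varepsilon$ as in Theorem~\ref{thm:ac}. Eq.~\eqref{eq:step} now holds with $\delta=0$ and $\hat P_k$ in place of $P^\Pi$. By Jensen's inequality, independence, and Eq.~\eqref{eq:occ},
\[
\|\gamma\hat P_ku_{k-1}\|^2\le\gamma^2\,\EMC\,\E_{d^\Pi}\big[\hat P_k(u_{k-1}^2)\big]=\gamma^2\,\EMC\,\E_{d^\Pi}\big[P^\Pi(u_{k-1}^2)\big]\le\gamma\|u_{k-1}\|^2.
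\]
Hence $\|u_k\|\le\sqrt\gamma\,\|u_{k-1}\|+\varepsilon$ with $u_0=0$, and Eq.~\eqref{eq:ac} follows as before.

\end{document}
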